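# A Computational–Statistical Gap in Offline Control under Feature-Dynamics Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline control seeks the optimal return, or an optimal policy, from logged transitions. For the simpler task of evaluating one policy with a linear value function, Amortila, Huang, Krishnamurthy and Jiang (2026) identified a coverage parameter that controls the error, the **feature-dynamics coverage** $C^\pi_\phi$. We ask whether control is tractable when *every* policy has small feature-dynamics coverage and only $Q^\star$ is linear.

Statistically it is. The optimal return can be estimated with
$$\text{error}\le \text{poly}\Big(B_\Theta,\tfrac1{1-\gamma}\Big)\cdot\widetilde O\Big(\sqrt{\textstyle\sup_\pi C^\pi_\phi\cdot d/n}\Big),$$
where $d$ is the feature dimension, $n$ the sample size and $B_\Theta$ a bound on the parameter norm.

Computationally it is not. Unless NP = RP, no polynomial-time algorithm reaches a fixed constant accuracy. This holds with two actions, discount $1/2$, $O(d)$ states, stable feature dynamics, and $C^\pi_\phi\le2$ for all policies.

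The gap closes when the LSTDQ solutions are bounded. In that case, averaging the critics of softmax policy iteration attains the statistical bound in polynomial time.

## 1 Introduction

*Coverage* describes what a logged dataset reveals about policies that did not generate it. In well-understood settings, such as tabular MDPs and Bellman-complete linear features, one coverage condition serves two purposes. If the data cover all policies, then each can be evaluated, and dynamic programming efficiently finds a good one.

Amortila et al. (2026) extend the first purpose to the case where only the value function is linear. Up to logarithms and lower-order terms, they show that LSTDQ satisfies
$$\text{evaluation error}\lesssim \frac{V_{\max}}{1-\gamma}\sqrt{\frac{C^\pi_\phi}{n}}.$$
Their parameter is *directional*. It measures the inverse of the LSTDQ matrix $A^\pi$ only along the initial feature vector, and can be constant when $1/\sigma_{\min}(A^\pi)$ is exponentially large.

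That analysis fixes one policy, although LSTDQ was designed as the inner loop of a control algorithm (Lagoudakis and Parr, 2003). We therefore ask:

> If $Q^\star$ is linear and every policy has small feature-dynamics coverage, is offline control tractable?

The answer has three parts.

1. **Coverage suffices statistically.** The optimal return can be estimated from polynomially many samples, with no dependence on $\sigma_{\min}(A^\pi)$ (Theorem 1).
2. **Coverage does not suffice computationally.** Our main result is that the same task is NP-hard under randomized reductions, even when every policy has coverage at most 2 (Theorem 2). On the hard instances, finding a near-optimal policy is also statistically easy and computationally hard.
3. **Bounded critics restore efficiency.** One algorithm attains the statistical bound in polynomial time whenever all LSTDQ solutions are bounded (Theorem 3). It needs neither Bellman completeness nor stable feature dynamics.

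Together these settle the four cases below.

| Every policy is covered from | Only $Q^\star$ is linear | Every $Q^\pi$ is linear |
|---|---|---|
| the initial distribution | **polynomial samples, but NP-hard** | polynomial time |
| every state-action pair | polynomial time | polynomial time |

Replacing uniform conditioning by directional coverage thus has a computational price, which appears in control and not in evaluation.

## 2 Preliminaries

**Markov Decision Process (MDP).** Consider a finite MDP with $|\mathcal A|\ge2$ actions, rewards in $[0,1]$, discount $\gamma\in[0,1)$ and known initial distribution $\mu_0$. Policies are stationary and may be stochastic. Let $J(\pi)$ be the expected discounted return, $J^\star$ its maximum, and $Q^\star,V^\star$ the optimal value functions. We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$.

**Linear Offline Control.** The data are $n$ i.i.d. tuples $(s,a,r,s')$ with $(s,a)\sim\mu^D$. Population and empirical expectations are $\mathbb E$ and $\widehat{\mathbb E}$. For features $\phi(s,a)\in\mathbb R^d$, put $\Sigma=\mathbb E[\phi\phi^\top]$ and
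$$f_\theta=\phi^\top\theta,\qquad V_\theta(s)=\max_a f_\theta(s,a),\qquad J_\theta=\mathbb E_{s\sim\mu_0}V_\theta(s).$$
Let $\pi_\theta$ be a greedy policy for $f_\theta$.

**Assumption 1** (Boundedness and realizability). We have $\|\phi(s,a)\|_2\le1$ and $\Sigma\succeq\lambda I$ with $\lambda>0$. Also $Q^\star=f_{\theta^\star}$ for some $\theta^\star$ in $\Theta=\{\theta:\|\theta\|_2\le B_\Theta\}$, where $B_\Theta\ge1$ is known.

**Mathematical Notation.** We write $\|x\|_M^2=x^\top Mx$ for a matrix $M$, and $\|x\|_\nu^2=\sum_i\nu_ix_i^2$ for a distribution $\nu$. The spectral radius is $\rho(\cdot)$, and $\lesssim$ hides absolute constants. By Cauchy–Schwarz, every function $g$ of a data tuple satisfies
$$\|\mathbb E[\phi g]\|_{\Sigma^{-1}}\le\sqrt{\mathbb E[g^2]}.\tag{1}$$

### 2.1 LSTDQ and Feature-Dynamics Coverage

For a policy $\pi$, define
$$A^\pi=\mathbb E\big[\phi(s,a)(\phi(s,a)-\gamma\phi(s',\pi))^\top\big],\qquad b=\mathbb E[\phi r],\qquad \phi_0^\pi=\mathbb E_{s\sim\mu_0}\phi(s,\pi).$$
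The LSTDQ solution $\theta^\pi$ is the zero of $\ell^\pi(\theta)=A^\pi\theta-b$. The feature dynamics are $B^\pi=(\Sigma^{-1}\mathbb E[\phi(s,a)\phi(s',\pi)^\top])^\top$. The feature-dynamics coverage is
$$C^\pi_\phi=(1-\gamma)^2(\phi_0^\pi)^\top (A^\pi)^{-1}\Sigma(A^\pi)^{-\top}\phi_0^\pi=(1-\gamma)^2\sup_{\theta\ne0}\frac{\langle\phi_0^\pi,\theta\rangle^2}{\|A^\pi\theta\|_{\Sigma^{-1}}^2},\tag{2}$$
with value $\infty$ if $A^\pi$ is singular.

Let $\overline C=\sup_\pi C^\pi_\phi$. Define $\overline C_{\rm all}$ in the same way, with $\phi_0^\pi$ replaced by $\phi(s,a)$ and a further maximum over $(s,a)$.

For control, the counterpart of $\ell^\pi$ is the projected optimality residual
$$\ell(\theta)=\mathbb E\big[\phi(s,a)\,(f_\theta(s,a)-r-\gamma V_\theta(s'))\big].$$
Hats denote empirical versions.

## 3 Related Works

**Coverage under Realizability.** Feature coverage alone does not make offline RL statistically tractable (Wang et al., 2021; Amortila et al., 2020; Zanette, 2021). Nor does concentrability (Foster et al., 2022). Xie and Jiang (2021) learn a realizable $Q^\star$ under a stronger pushforward condition, using a tournament over the function class. Liu et al. (2026) study $Q^\star$-approximation under partial coverage. The results of Perdomo et al. (2022), Amortila et al. (2026) and Li and Jiang (2026) concern evaluation.

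**Computational Barriers.** The closest hardness results are those of Kane et al. (2022, 2023). They establish computational–statistical gaps for *online* RL with linear optimal values, using exponentially many states and a growing horizon. Like them, we simulate an MDP whose dependence on a satisfying assignment is almost never observed. Our instances require no exploration, have $O(d)$ states and constant effective horizon, and satisfy a coverage condition for every policy. Meeting this last requirement is the main difficulty.

**Algorithms for Linear Control.** The residual $\ell$ is the one minimized by Greedy-GQ (Maei et al., 2010). Our efficient algorithm uses the policy update of Even-Dar et al. (2009) and Politex (Abbasi-Yadkori et al., 2019). Zanette et al. (2021) use this update offline under a Bellman closedness assumption. Zheng (2026) studies efficient offline optimization with all-policy realizability under occupancy or covariance coverage. Those coverage notions refer to true occupancies. The compressed occupancies behind $C^\pi_\phi$ are signed, so a one-sided regret bound cannot simply be integrated against them.

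## 4 Statistical and Computational Analysis of Control

**Special case of a fixed policy.** If $Q^\pi$ is linear, then (2) bounds the return error of any $\theta$ by $\sqrt{C^\pi_\phi}\,\|\ell^\pi(\theta)\|_{\Sigma^{-1}}/(1-\gamma)$. Minimizing the empirical residual over $\Theta$ is a convex problem. This is the loss-minimization form of LSTDQ analyzed by Amortila et al. (2026), and it is efficient in both samples and time.

**Extending to control.** The difference of two maxima can be written using a suitable stochastic policy. The same device gives error bounds for linear complementarity problems (Chen and Xiang, 2006).

**Lemma 1** (Error propagation). *Under Assumption 1, fix $\theta\in\mathbb R^d$ and let $e=\|\ell(\theta)\|_{\Sigma^{-1}}/(1-\gamma)$. Whenever the coverage involved is finite:*

- *(a) $|J_\theta-J^\star|\le\sqrt{\overline C}\,e$.*
- *(b) $\|f_\theta-Q^\star\|_\infty\le\sqrt{\overline C_{\rm all}}\,e$.*
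- *(c) If $Q^{\pi_\theta}$ is linear in $\phi$, then $J^\star-J(\pi_\theta)\le2\sqrt{\overline C}\,e$.*

For a failure probability $\delta$, set
$$D=d\log(2n)+\log(|\mathcal A|/\delta),\qquad \varepsilon_n=B_\Theta\sqrt{D/n}.$$

**Theorem 1** (Statistical upper bound). *Suppose Assumption 1 holds and $n\ge c_0D/\lambda$ for a large enough absolute constant $c_0$. Let $\hat\theta$ minimize $\|\hat\ell(\theta)\|_{\hat\Sigma^{-1}}$ over $\Theta$. With probability at least $1-\delta$,*
$$|J_{\hat\theta}-J^\star|\lesssim\frac{\sqrt{\overline C}}{1-\gamma}\,\varepsilon_n.\tag{3}$$

This minimization is nonconvex. Our main theorem shows that no other estimator avoids the difficulty.

**Theorem 2** (Computational lower bound). *There are absolute constants $\varepsilon_0,c>0$ and a family of instances with the following properties.*

1. *There are two actions and at most $4d$ states, and $\gamma=1/2$. The features contain a bias term.*
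2. *Assumption 1 holds with $B_\Theta=9\sqrt d$ and $\lambda\gtrsim d^{-3}$.*
3. *Every policy satisfies $C^\pi_\phi\le2$ and $\rho(B^\pi)=1$.*

*Consider either estimating $J^\star$ within $\varepsilon_0$ or finding an $\varepsilon_0$-optimal policy, with success probability $2/3$ on every instance. Both tasks can be solved from $\mathrm{poly}(d)$ samples. Unless $\mathrm{NP}=\mathrm{RP}$, neither can be solved in $\mathrm{poly}(d)$ time, even given $\phi$, $\mu_0$ and $\mu^D$. Under the randomized Exponential Time Hypothesis, neither can be solved in time $\exp(d^c)$.*

Drawing a sample costs one unit of time. The proofs are in Appendix A.

**Coverage and Tightness.** With a bias term, $C^\pi_\phi\ge1$ always: take $f_\theta\equiv1$ in (2) and apply (1). The hard instances are therefore within a factor 2 of the best possible coverage, for all policies at once. They also satisfy $\rho(B^\pi)\le1$, the stability that Bellman completeness would give.

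Two natural strengthenings of Theorem 1 are false.

**Proposition 1.** *The following hold with $d=2$, $\gamma=1/2$, and Assumption 1 satisfied with absolute constants.*

- *(a) There are two MDPs with identical data laws and different $J^\star$, in which every deterministic policy has $C^\pi_\phi\le2$.*
- *(b) For every $\kappa\in(0,1)$, there are two MDPs with $\overline C\le4/3$ on which finding a $0.01$-optimal policy requires $\Omega(1/\kappa)$ samples.*

By (a), covering an optimal policy is not enough, and neither is covering all deterministic policies. By (b), a guarantee for the learned policy requires a further assumption.

## 5 Understanding the Gap

**Warm-up: a hidden cancellation.** Let $y_+,y_-$ be two coordinates of $\theta^\star$. Suppose the data force one of them to be near 0 and leave the other, $y_\sigma$, undetermined. Append the equations
$$\chi_0=y_++y_--1,\qquad \chi_t=2\chi_{t-1}\quad(1\le t\le T),\qquad o=y_+-y_--\sigma2^{-T}\chi_T.\tag{4}$$
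Every bounded solution has $\chi_0\approx0$. Hence $y_\sigma\approx1$, and the target $o$ is approximately $\sigma$.

The coefficient $\sigma2^{-T}$ is too small to observe. Nevertheless, it cancels the dependence of $o$ on $y_\sigma$ exactly, so $o$ is well covered. Estimating $o$ amounts to deciding *which* coordinate the data leave undetermined. For linear equations this is linear algebra. With maxima, it can be made NP-hard.

### 5.1 A Self-Amplifying Verifier

We turn a formula into a circuit of maxima and linear maps with two properties.

- If the formula is satisfiable, some input of size $2^{-T}$ produces output 1, while input 0 produces output 0.
- If it is unsatisfiable, the circuit contracts perturbations for *every* choice of branches at its maxima.

The second property is stronger than a Lipschitz bound, which is known to be hard to compute for ReLU networks (Virmaux and Scaman, 2018; Jordan and Dimakis, 2020). Policies may choose branches that no input would select, and these choices must be covered too.

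A Label Cover verifier maps an encoded witness to a single number. To iterate it, we must regenerate the whole witness at a larger scale. We use one verifier per coordinate and gate its input:
$$z_p\ \longmapsto\ 2\cdot\operatorname{Verify}\big((\min\{z_p,z_{p'}\})_{p'}\big).$$
This map doubles every nonnegative multiple of a valid 0/1 witness. The gate comes *before* the verifier, so soundness also damps perturbations that pass through the gate.

### 5.2 Recovering Efficiency under Bounded Critics

In the hard instances, some policies have $\|\theta^\pi\|_2\gtrsim2^T$ (Appendix A.5). Excluding such growth removes the gap.

Let $\operatorname{sm}_\omega(a|s)\propto\exp(\phi(s,a)^\top\omega)$. Set $\eta=\sqrt{2\log|\mathcal A|/n}\,/B_\Theta$ and $\omega_1=0$. For $t=1,\dots,n$, compute
$$\pi_t=\operatorname{sm}_{\omega_t},\qquad \theta_t\in\arg\min_{\theta\in\Theta}\|\hat\ell^{\pi_t}(\theta)\|_{\hat\Sigma^{-1}},\qquad \omega_{t+1}=\omega_t+\eta\theta_t.$$
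Return the **average critic** $\bar\theta=\frac1n\sum_t\theta_t$.

**Theorem 3** (Efficient control). *Under the conditions of Theorem 1, suppose $\overline C<\infty$ and $\theta^\pi\in\Theta$ for every policy. The algorithm runs in time $\mathrm{poly}(n,d,|\mathcal A|,\log B_\Theta)$. With probability at least $1-\delta$, its output $\bar\theta$ satisfies (3), and*
$$J^\star-J(\pi_{\bar\theta})\lesssim\begin{cases}\sqrt{\overline C}\,\varepsilon_n/(1-\gamma)&\text{if every }Q^\pi\text{ is linear},\\[2pt] \sqrt{\overline C_{\rm all}}\,\varepsilon_n/(1-\gamma)^2&\text{in general.}\end{cases}$$

The individual critics need not approximate any value function. The proof (Appendix B) uses the fact that the regret of exponential weights is both small and nonnegative (Gofer and Mansour, 2016). Averaging the linear equations $\ell^{\pi_t}(\theta_t)\approx0$ then gives the nonlinear equation $\ell(\bar\theta)\approx0$. Related telescoping arguments appear in Azar et al. (2012) and Vieillard et al. (2020).

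The boundedness hypothesis holds in three standard settings.

**Proposition 2.** *Suppose $\overline C<\infty$. If every $Q^\pi$ is linear, or if the features are one-hot, then $\|\theta^\pi\|_2\le1/((1-\gamma)\sqrt\lambda)$ for all $\pi$. In general, $\|\theta^\pi\|_2\le\sqrt{\overline C_{\rm all}}/((1-\gamma)\sqrt\lambda)$.*

## 6 Conclusion and Discussion

Feature-dynamics coverage of all policies determines the optimal return from polynomially many samples, but extracting that return is NP-hard. Bounded LSTDQ solutions suffice to close the gap.

The hard instances have unbounded true density ratios. This is unavoidable with polynomially many states, since tabular methods would otherwise succeed. We leave open whether the gap persists in large state spaces when concentrability and feature-dynamics coverage are both bounded.

# Appendix

## A Proofs of Section 4

### A.1 Proof of Lemma 1

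Let $\Delta=f_\theta-Q^\star$, and let $\pi^\star$ be greedy for $Q^\star$. At every state,
$$\Delta(s,\pi^\star)\le V_\theta(s)-V^\star(s)\le\Delta(s,\pi_\theta).$$
So some statewise mixture $\tilde\pi$ of these two policies satisfies $\Delta(s,\tilde\pi)=V_\theta(s)-V^\star(s)$ for all $s$. The Bellman equation gives $\ell(\theta^\star)=0$. Therefore
$$\ell(\theta)=A^{\tilde\pi}(\theta-\theta^\star),\qquad J_\theta-J^\star=\langle\phi_0^{\tilde\pi},\theta-\theta^\star\rangle.$$
Part (a) follows from (2). Using $\phi(s,a)$ in place of $\phi_0^{\tilde\pi}$ gives (b).

For (c), write $\pi=\pi_\theta$. Linearity of $Q^\pi$ implies $Q^\pi=f_{\theta^\pi}$. Since $\pi$ is greedy for $f_\theta$,
$$\ell(\theta)=\ell^\pi(\theta)=A^\pi(\theta-\theta^\pi),\qquad J_\theta-J(\pi)=\langle\phi_0^\pi,\theta-\theta^\pi\rangle.$$
Apply (2) and add the bound in (a). ∎

### A.2 Proof of Theorem 1

We include softmax policies in the concentration lemma for use in Theorem 3.

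**Lemma 2.** *Suppose $n\ge c_0D/\lambda$. With probability at least $1-\delta$, the following holds simultaneously for $F=\ell$ and for all $F=\ell^{\operatorname{sm}_\omega}$ with $\|\omega\|_2\le n$. If $F$ has a zero in $\Theta$, then every $\theta\in\Theta$ that minimizes $\|\hat F\|_{\hat\Sigma^{-1}}$ over $\Theta$ to within $\varepsilon_n$ satisfies $\|F(\theta)\|_{\Sigma^{-1}}\lesssim\varepsilon_n$.*

**Proof.** By Lemma 7, $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ with probability at least $1-\delta/2$.

Each $F(\theta)$ with $\theta\in\Theta$ equals $\mathbb E[\phi g]$, where
$$g=f_\theta(s,a)-r-\gamma V_\theta(s')\qquad\text{or}\qquad g=f_\theta(s,a)-r-\gamma f_\theta(s',\operatorname{sm}_\omega).$$
These functions satisfy $|g|\le3B_\Theta$. In sup norm, they are 2-Lipschitz in $\theta$ and $2B_\Theta$-Lipschitz in $\omega$. They therefore have a $(B_\Theta/n)$-net of log-cardinality $O(d\log(2n))$.

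Take also a $1/2$-net of the unit sphere, of size at most $5^d$. For $g$ and $u$ in these nets, $u^\top\Sigma^{-1/2}\phi\,g$ has second moment at most $9B_\Theta^2$ and magnitude at most $3B_\Theta/\sqrt\lambda$. Bernstein's inequality and a union bound give, with probability at least $1-\delta/2$,
$$\|(\widehat{\mathbb E}-\mathbb E)[\phi g]\|_{\Sigma^{-1}}\lesssim B_\Theta\sqrt{\frac Dn}+\frac{B_\Theta D}{n\sqrt\lambda}\lesssim\varepsilon_n.$$
By (1) and its empirical version, passing from the net to all $g$ costs $O(B_\Theta/n)$.

If $F(\theta')=0$ with $\theta'\in\Theta$, it follows that
$$\|F(\theta)\|_{\Sigma^{-1}}\le\sqrt2\|\hat F(\theta)\|_{\hat\Sigma^{-1}}+O(\varepsilon_n)\le2\|\hat F(\theta')\|_{\Sigma^{-1}}+O(\varepsilon_n)\lesssim\varepsilon_n.\qquad∎$$

Since $\ell(\theta^\star)=0$, Theorem 1 follows from Lemma 2 and Lemma 1(a). ∎

### A.3 Embedding Max-Linear Equations in an MDP

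Consider a system of equations
$$\xi_i=c_i+\max_{a\in\{1,2\}}\langle m_{i,a},\xi\rangle+\langle w_i,\xi\rangle,\qquad i\in[N],\tag{5}$$
with $|c_i|\le1$, $\|m_{i,a}\|_1\le2$ and $\|w_i\|_1\le1/2$. A linear equation is represented by $m_{i,1}=m_{i,2}$. Fix a solution $\xi\in[-1,1]^N$, an output index $o$, a full-support distribution $\nu$ on $[N]$, and a number $\Lambda\ge1$.

We build a two-action MDP with $\gamma=1/2$ and $d=N+1$. Its features have the form $(1,u)$:

| State | $u$ for action 1 | $u$ for action 2 |
|---|---|---|
| $s_{\rm init}$ | $\mathbf e_o/(8\Lambda)$ | $0$ |
| $s_\bot$ | $0$ | $0$ |
| $s_i$ | $\mathbf e_i$ | $\mathbf e_i$ |
| $s_i'$ | $4m_{i,1}$ | $4m_{i,2}$ |
| $s_i^\pm$ | $\pm2\mathbf e_i$ | $\pm2\mathbf e_i$ |

Rewards are Bernoulli, and the initial state is $s_{\rm init}$.

- At $s_i$, either action has mean reward $\frac14+\frac{c_i}{32}$. The next state is $s_i'$ with probability $1/2$, is $s_j^{\operatorname{sign}w_{ij}}$ with probability $|w_{ij}|$, and is $s_\bot$ otherwise.
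- Every other pair, with feature $(1,u)$, has mean reward $\frac14+\frac{\langle u,\xi\rangle}{32}$ and moves to $s_\bot$. This mean lies in $[0,\frac12]$ because $\|u\|_1\le8$.

The data distribution puts mass $3/4$ on $(s_\bot,1)$ and mass $\nu_i/4$ on $(s_i,1)$.

For a policy $\pi$, let $M^\pi$ be the matrix whose $i$th row is $\sum_a\pi(a|s_i')m_{i,a}+w_i$.

**Lemma 3.**

- *(a) After dividing all features by 9, Assumption 1 holds with $B_\Theta=9\sqrt d$ and $\lambda\gtrsim\min_i\nu_i$. The two actions at $s_{\rm init}$ have values $\frac12+\frac{\xi_o}{256\Lambda}$ and $\frac12$.*
- *(b) $A^\pi$ is invertible exactly when $I-M^\pi$ is. If moreover $|x_o|\le\Lambda\|(I-M^\pi)x\|_\nu$ for all $x$, then $C^\pi_\phi\le2$.*
- *(c) The eigenvalues of $B^\pi$ are 1 and those of $2M^\pi$.*
- *(d) The features, $\mu_0$ and $\mu^D$ do not depend on $(c,w,\xi)$. Given $(c,w)$, the law of a data tuple does not depend on $\xi$. Replacing $(c,w)$ by $(c',w')$ changes this law by at most $\max_i(|c_i-c_i'|+\|w_i-w_i'\|_1)$ in total variation.*

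**Proof.** We work with the unscaled features, since rescaling changes neither $C^\pi_\phi$ nor $B^\pi$.

*(a)* The state $s_\bot$ has value $1/2$. So every pair outside the states $s_i$ has value $\frac12+\langle u,\xi\rangle/32$. By (5),
$$Q^\star(s_i,\cdot)=\frac14+\frac{c_i}{32}+\frac12\left(\frac12+\frac{2\max_a\langle m_{i,a},\xi\rangle+2\langle w_i,\xi\rangle}{32}\right)=\frac12+\frac{\xi_i}{32}.$$
Thus $\theta^\star=(1/2,\xi/32)$. All features have norm at most 9.

For $h\in\mathbb R$ and $x\in\mathbb R^N$, define $\mathcal N(h,x)^2=\frac34h^2+\frac14\|h\mathbf 1+x\|_\nu^2$. The triangle inequality gives
$$|h|\le\tfrac2{\sqrt3}\,\mathcal N(h,x),\qquad \|x\|_\nu\le4\,\mathcal N(h,x).\tag{6}$$
For $\theta=(h,x)$ we have $\theta^\top\Sigma\theta=\mathcal N(h,x)^2$. Hence (6) gives the bound on $\lambda$.

*(b) and (c)* For $\theta=(h,x)$, the conditional mean of $f_\theta(s',\pi)$ is $h$ at $s_\bot$ and $h+2(M^\pi x)_i$ at $s_i$. Hence $(B^\pi)^\top(h,x)=(h,2M^\pi x)$, which proves (c).

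Since $A^\pi=\Sigma(I-\frac12(B^\pi)^\top)$, we obtain
$$\|A^\pi\theta\|_{\Sigma^{-1}}=\mathcal N\big(h/2,\,(I-M^\pi)x\big).\tag{7}$$
This proves the invertibility claim. Under the additional hypothesis, (6) and (7) give
$$(1-\gamma)|\langle\phi_0^\pi,\theta\rangle|\le\frac{|h|}2+\frac{|x_o|}{16\Lambda}\le\Big(\frac2{\sqrt3}+\frac14\Big)\|A^\pi\theta\|_{\Sigma^{-1}}.$$
The constant is less than $\sqrt2$, so $C^\pi_\phi\le2$ by (2).

*(d)* The data contain rewards and transitions only from $s_\bot$ and the states $s_i$. The claims follow from their definitions. ∎

### A.4 The Verifier and the Amplifier

Apply Lemma 6 to a formula, obtaining a graph on $\mathsf U\cup\mathsf V$ and maps $\tau_{uv}:[K]\to[K]$. In this subsection and the next, expectations are uniform averages. An unsubscripted $\|\cdot\|$ is the root mean square of an array.

Let $L$ be the least power of two exceeding $K$. Choose distinct nonconstant rows $H_1,\dots,H_K\in\{\pm1\}^L$ of the Sylvester–Hadamard matrix. They have mean zero and are orthonormal under the uniform distribution.

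Put $\mathsf P=\mathsf V\times[L]$. For $z\in\mathbb R^{\mathsf P}$, define the linear scores
$$S_{u,k}(z)=2\,\mathbb E_{v\sim u}\,\mathbb E_{l\in[L]}\big[H_{\tau_{uv}(k)}(l)\,z_{v,l}\big].$$
Their coefficient vectors have $\ell_1$ norm at most 2.

**Lemma 4.**

- *(a) If the formula is satisfiable, there is $z^\star\in\{0,1\}^{\mathsf P}$ with mean $1/2$ such that $S_{u,k}(z^\star)\in[0,1]$ for all $u,k$, and $\max_kS_{u,k}(z^\star)=1$ for all $u$.*
- *(b) If it is unsatisfiable, then for all distributions $\varrho_u$ on $[K]$ and all $z$,*
$$\big|\mathbb E_u\mathbb E_{k\sim\varrho_u}S_{u,k}(z)\big|\le\|z\|/8.$$

**Proof.** *(a)* Let $(k_u),(k_v)$ be a labeling that satisfies every edge. Set $z^\star_{v,l}=(1+H_{k_v}(l))/2$. Orthogonality gives $S_{u,k}(z^\star)=\Pr_{v\sim u}[\tau_{uv}(k)=k_v]$, which equals 1 at $k=k_u$.

*(b)* By averaging, it suffices to treat deterministic labels $k_u$. Define
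$$\beta_v(k)=\Pr_{u\sim v}[\tau_{uv}(k_u)=k],\qquad G_{v,l}=\sum_k\beta_v(k)H_k(l).$$
Biregularity gives $\mathbb E_uS_{u,k_u}(z)=2\,\mathbb E_{v,l}[G_{v,l}z_{v,l}]$. By orthonormality,
$$\|G\|^2=\mathbb E_v\sum_k\beta_v(k)^2\le\mathbb E_v\max_k\beta_v(k)\le\frac1{256}.$$
The last step holds because $\mathbb E_v\max_k\beta_v(k)$ is the fraction of edges satisfied by the best labeling of $\mathsf V$. This is the collision-value bound for projection games (Dinur and Steurer, 2014). Cauchy–Schwarz finishes the proof. ∎

The **amplifier** of depth $T$ has input nodes $z^0_p$ for $p\in\mathsf P$, each set equal to a constant. For $t=1,\dots,T$, its layer $t$ consists of the nodes
$$\begin{aligned}
g^t_{pp'}&=\max\{-z^{t-1}_p,\,-z^{t-1}_{p'}\},\\
q^t_{pu1}&=S_{u,1}(-g^t_{p\,\cdot}),\\
q^t_{puk}&=\max\{q^t_{pu,k-1},\,S_{u,k}(-g^t_{p\,\cdot})\}\qquad(2\le k\le K),\\
z^t_p&=2\,\mathbb E_u\,q^t_{puK}.
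\end{aligned}$$
Its output is $y=2\,\mathbb E_pz^T_p$. All of these equations have the form (5).

With input 0, every node is 0. Now suppose the formula is satisfiable and $z^{t-1}=\alpha z^\star$ with $\alpha\ge0$. Then $-g^t_{p\,\cdot}=\alpha z^\star_p\,z^\star$. Lemma 4(a) gives $q^t_{puK}=\alpha z^\star_p$, so $z^t=2\alpha z^\star$. Consequently, **input $2^{-T}z^\star$ produces $y=1$, with every node in $[-1,1]$.**

### A.5 The Hard Instances

Take formulas $\varphi_+,\varphi_-$ of which exactly one, $\varphi_\sigma$, is satisfiable. Build an amplifier for each, with outputs $y_+,y_-$. Give amplifier $\sigma$ the input $2^{-T}z^\star$, and give the other input 0.

Append the equations (4). Represent the last term of the equation for $o$ by $w_o=-\sigma2^{-T}\mathbf e_{\chi_T}$, and set all other $w_i$ to zero.

The result is an acyclic system of the form (5). Its solution lies in $[-1,1]^N$ and satisfies
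$$y_\sigma=1,\qquad y_{-\sigma}=0,\qquad \chi_0=\dots=\chi_T=0,\qquad \xi_o=\sigma.$$
In topological order, every $M^\pi$ is strictly lower triangular. By Lemma 3, every $A^\pi$ is therefore invertible and $\rho(B^\pi)=1$.

To define $\nu$, partition the nodes into groups and give each group a depth.

- In each amplifier, the arrays $g^t$, $q^t_{\cdot\cdot1},\dots,q^t_{\cdot\cdot K}$ and $z^t$ are groups of depth $T-t$. Layer 0 contains only $z^0$.
- The node $\chi_t$ is a group of depth $t$.
- Each of $y_+,y_-,o$ is a group of depth 0.

There are at most $K'=2K+8$ groups at each depth. Give a group of depth $j$ the mass $(1+j)^{-2}/Z$, spread uniformly over its nodes. The normalizer satisfies $Z\le2K'$. Since $T+1\le d$ and $K$ is an absolute constant, $\min_i\nu_i\gtrsim d^{-3}$.

**Lemma 5.** *With $\Lambda=20K'$, every policy $\pi$ and every $x\in\mathbb R^N$ satisfy $|x_o|\le\Lambda\|(I-M^\pi)x\|_\nu$.*

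**Proof.** Put $\zeta=(I-M^\pi)x$, and write $\zeta[G]$ for its restriction to a group $G$. Denote the coordinates of $x$ by dotted node names. They satisfy the circuit equations, with the constants replaced by $\zeta$ and each maximum replaced by a convex combination of its arguments.

*Step 1: the satisfiable amplifier cancels.* The chain in (4) gives
$$2^{-T}\dot\chi_T=\dot y_++\dot y_-+\sum_{t=0}^T2^{-t}\zeta[\chi_t].$$
Substituting into the equation for $o$,
$$x_o=\zeta[o]-2\sigma\,\dot y_{-\sigma}-\sigma\sum_{t=0}^T2^{-t}\zeta[\chi_t].\tag{8}$$

*Step 2: the unsatisfiable amplifier contracts.* Work in amplifier $-\sigma$. Let $E_t$ be the sum of $\|\zeta[G]\|$ over the groups of layer $t$.

Each gate satisfies $|\dot g^t_{pp'}|\le|\dot z^{t-1}_p|+|\dot z^{t-1}_{p'}|+|\zeta[g^t]_{pp'}|$. Hence
$$\|\dot g^t\|\le2\|\dot z^{t-1}\|+\|\zeta[g^t]\|.$$
Unrolling the running maximum gives distributions $\varrho_{pu}$ on $[K]$ such that
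$$\big|\dot q^t_{puK}-\mathbb E_{k\sim\varrho_{pu}}S_{u,k}(-\dot g^t_{p\,\cdot})\big|\le\sum_k\big|\zeta[q^t_{\cdot\cdot k}]_{pu}\big|.$$
Apply Lemma 4(b) separately for each $p$ to obtain
$$|\dot z^t_p|\le\tfrac14\|\dot g^t_{p\,\cdot}\|+2\sum_k\mathbb E_u\big|\zeta[q^t_{\cdot\cdot k}]_{pu}\big|+\big|\zeta[z^t]_p\big|.$$
Taking root mean squares over $p$ yields $\|\dot z^t\|\le\frac12\|\dot z^{t-1}\|+2E_t$. Since $\|\dot z^0\|=E_0$,
$$|\dot y_{-\sigma}|\le|\zeta[y_{-\sigma}]|+4\sum_{t=0}^T2^{t-T}E_t.\tag{9}$$

*Step 3: sum over groups.* Combine (8) and (9), then apply Cauchy–Schwarz:
$$|x_o|\le8\sum_G2^{-\operatorname{depth}(G)}\|\zeta[G]\|\le8\Big(ZK'\sum_{j\ge0}(1+j)^24^{-j}\Big)^{1/2}\|\zeta\|_\nu.$$
The series equals $80/27<3$. So the coefficient is at most $8\sqrt6\,K'<20K'$. ∎

Lemmas 3 and 5 establish properties 1–3 of Theorem 2.

To verify the claim in Section 5.2, consider a policy that selects $-z_p$ at every gate $g_{pp'}$. Its LSTDQ solution is $(1/2,x/32)$ in the unscaled features, where $x=c+M^\pi x$. In $x$, each row $g_{p\,\cdot}$ is constant, so every score vanishes. Thus $y_\pm=0$ and $\chi_T=-2^T$.

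### A.6 Proof of Theorem 2

Set $\varepsilon_0=1/(768\Lambda)$. The two initial actions have values $\frac12+3\sigma\varepsilon_0$ and $\frac12$, and no later decision affects the return. So an $\varepsilon_0$-accurate estimate of $J^\star$ reveals $\sigma$. An $\varepsilon_0$-optimal policy reveals it too, because it must give the correct initial action probability at least $2/3$.

**Polynomially many samples suffice.** For the return, apply Theorem 1. For the policy, note that $s_{\rm init}$ never occurs as a next state. In the proof of Lemma 1, we may therefore change $\tilde\pi$ at $s_{\rm init}$ without changing $A^{\tilde\pi}$. The bound (3) then holds for the value of each initial action. With $\mathrm{poly}(d)$ samples, the greedy action is correct.

**An efficient learner identifies the satisfiable formula.** Suppose a learner solves either task in time $\mathsf t(d)$. Given $\varphi_+,\varphi_-$ and $T$, we can construct the features, $\mu_0$ and $\mu^D$ in polynomial time. None of them depends on $\sigma$ or $z^\star$.

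Define a reference data law by setting all amplifier inputs to zero and setting $w_o=0$. This law can be sampled efficiently. If exactly one formula is satisfiable, Lemma 3(d) puts it within $2^{-T}$ of the true data law in total variation.

Run the learner on reference samples, stopping it after $\mathsf t(d)$ steps. It identifies $\sigma$ with probability at least
$$\tfrac23-\mathsf t(d)\,2^{-T}.\tag{10}$$

**Identifying the satisfiable formula solves 3SAT.** We use the self-reduction of Selman (1979). Let $\varphi$ be a 3-CNF with $T$ variables, and use amplifiers of depth $T$. Then $d\le T^{c_1}$ for an absolute constant $c_1$ and all large $T$.

If $\mathsf t$ is polynomial, (10) is at least $0.6$ for large $T$. A majority vote over $O(\log T)$ runs reduces the error probability to $1/(3T)$.

Fix the variables one at a time. At each step, apply the procedure to the two restrictions of the current formula and keep the one it selects. Suppose the current formula is satisfiable. If both restrictions are satisfiable, either answer preserves satisfiability. If only one is, it is selected with probability at least $1-1/(3T)$.

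Accept only if the final assignment satisfies $\varphi$. A satisfiable formula is accepted with probability at least $2/3$, and an unsatisfiable one is never accepted. Hence NP = RP.

Finally, suppose $\mathsf t(d)=\exp(d^c)$ with $c=1/(2c_1)$. Then $\mathsf t(d)\le e^{\sqrt T}$, and (10) is again at least $0.6$ for large $T$. The same procedure solves 3SAT in randomized time $2^{o(T)}$, contradicting the randomized Exponential Time Hypothesis. ∎

### A.7 Proof of Proposition 1

*(a)* Apply Lemma 3 with $N=\Lambda=1$ to the equation
$$\xi=-1+\max\{2\xi,-2\xi\}.$$
Its solutions $1$ and $-1/3$ give identical data laws. The optimal returns are $\frac12+\frac1{256}$ and $\frac12$. A deterministic policy has $1-M^\pi\in\{-1,3\}$, so $C^\pi_\phi\le2$.

*(b)* Embed the two equations $\xi=\pm\kappa+(1-\kappa)\xi$, whose solutions are $\pm1$. Modify $s_{\rm init}$ so that both actions have feature $(1,0)$ and mean reward $15/64$, and lead to a new state. The new state's two actions have features $(1,1)$ and $(1,-1)$, and follow the rule for "every other pair" in Appendix A.3.

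Then $Q^\star(s_{\rm init},\cdot)=1/2$, so realizability is preserved. Since $1-M^\pi=\kappa\neq0$, equations (6) and (7) give $\overline C\le4/3$.

Any policy's suboptimalities in the two MDPs sum to $1/32$. A $0.01$-optimal policy therefore identifies the MDP. The single-tuple data laws are within $2\kappa$ in total variation, so success probability $2/3$ requires $n\ge1/(6\kappa)$. ∎

## B Proofs of Section 5

### B.1 Proof of Theorem 3

Each critic minimizes a convex quadratic over a ball. It can be computed to residual accuracy $\varepsilon_n$ within the stated time.

We have $\|\omega_t\|_2\le\sqrt{2n\log|\mathcal A|}\le n$, and each $\ell^{\pi_t}$ has the zero $\theta^{\pi_t}\in\Theta$. Lemma 2 therefore gives $\|\ell^{\pi_t}(\theta_t)\|_{\Sigma^{-1}}\lesssim\varepsilon_n$ for all $t$.

Fix a state $s$ and define $\Psi(\omega)=\log\big(\frac1{|\mathcal A|}\sum_ae^{\phi(s,a)^\top\omega}\big)$. Since $|f_{\theta_t}|\le B_\Theta$, Jensen's inequality and Hoeffding's lemma give
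$$0\le\Psi(\omega_{t+1})-\Psi(\omega_t)-\eta f_{\theta_t}(s,\pi_t)\le\eta^2B_\Theta^2/2.$$
Also $\Psi(\omega_1)=0$. Because $\omega_{n+1}=\eta n\bar\theta$,
$$\eta nV_{\bar\theta}(s)-\log|\mathcal A|\le\Psi(\omega_{n+1})\le\eta nV_{\bar\theta}(s).$$
Define $\operatorname{Reg}(s)=V_{\bar\theta}(s)-\frac1n\sum_tf_{\theta_t}(s,\pi_t)$. Summing over $t$ shows that
$$0\le\operatorname{Reg}(s)\le\frac{\log|\mathcal A|}{\eta n}+\frac{\eta B_\Theta^2}2=B_\Theta\sqrt{\frac{2\log|\mathcal A|}n}.$$

By the definitions of the residuals,
$$\ell(\bar\theta)=\frac1n\sum_{t=1}^n\ell^{\pi_t}(\theta_t)-\gamma\,\mathbb E[\phi(s,a)\operatorname{Reg}(s')].$$
The two-sided bound on $\operatorname{Reg}$, together with (1), gives $\|\ell(\bar\theta)\|_{\Sigma^{-1}}\lesssim\varepsilon_n$.

Lemma 1(a) now gives (3), and Lemma 1(c) gives the first policy bound. The second follows from Lemma 1(b) and the inequality $J^\star-J(\pi_\theta)\le2\|f_\theta-Q^\star\|_\infty/(1-\gamma)$ (Singh and Yee, 1994). ∎

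### B.2 Proof of Proposition 2

Since $\sqrt\lambda\,\|\theta\|_2\le\|\theta\|_\Sigma\le\|f_\theta\|_\infty$, it suffices to bound $f_{\theta^\pi}$.

If $Q^\pi$ is linear, then $f_{\theta^\pi}=Q^\pi$, which is bounded by $1/(1-\gamma)$.

For one-hot features, $\Sigma^{-1}A^\pi=I-\gamma P$ for a row-stochastic matrix $P$, and $\Sigma^{-1}b\in[0,1]^d$. The same bound follows.

In general, (1) gives $\|A^\pi\theta^\pi\|_{\Sigma^{-1}}=\|b\|_{\Sigma^{-1}}\le1$. The definition of $\overline C_{\rm all}$ then yields $\|f_{\theta^\pi}\|_\infty\le\sqrt{\overline C_{\rm all}}/(1-\gamma)$. ∎

## C Technical Tools

**Lemma 6** (Label Cover; Arora et al., 1998; Raz, 1998; regularity as in Feige, 1998). *There are an absolute constant $K$ and a polynomial-time map from 3-CNF formulas to biregular bipartite graphs on $\mathsf U\cup\mathsf V$, with a map $\tau_{uv}:[K]\to[K]$ on each edge, such that the following holds. Say that labels $(k_u),(k_v)$ satisfy the edge $uv$ if $\tau_{uv}(k_u)=k_v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a $1/256$ fraction of the edges.*

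**Lemma 7** (Matrix Chernoff; Tropp, 2012). *Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d., with $\mathbb E[X_iX_i^\top]=I$ and $\|X_i\|_2^2\le1/\lambda$. If $n\ge8\log(2d/\delta)/\lambda$, then with probability at least $1-\delta$,*
$$\tfrac12I\preceq\frac1n\sum_{i=1}^nX_iX_i^\top\preceq2I.$$
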